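# Optimal Estimation of Entries and Sparse Eigenspaces of Large Density Matrices Based on Nonadaptive Local Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the estimation of an arbitrary density matrix of $b$ qubits, of dimension $d=2^b$, when each of $N$ copies is measured without entangling operations and the design is fixed in advance. For all large $b$ and every $N$, the minimax risk under the squared entrywise maximum norm, optimized over all such designs, is determined up to powers of $\log d$. It is attained by a single random design of Pauli bases. When $\sqrt b\ll\log N\ll b$, the risk is $\exp\{-(1+o(1))\log^2N/(4\Lambda^2b)\}$, where $\Lambda=0.6627\ldots$ is the Laplace limit. When $N\ge d^{0.69}$, it is $(4/3)^b/N$ up to powers of $\log d$. The same design estimates a leading eigenspace of fixed dimension, eigengap and sparsity to any fixed accuracy from $\exp\{O(\sqrt{\log d})\}$ copies, with no assumption on the rank or on the other eigenvectors. For small fixed error and sparsity at least two, the order $\sqrt{\log d}$ is optimal among these designs. A number of copies superpolynomial in $b$ remains necessary at rank two if only the leading eigenvector is assumed sparse.

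**Key words and phrases:** Discrete Chebyshev polynomials, minimax estimation, optimal design, Pauli measurements, quantum state tomography, sparse principal component analysis.

## 1 Introduction

Quantum state tomography infers the density matrix of a system from measurements on identically prepared copies. In a typical experiment, the qubits are read out individually according to a schedule chosen beforehand. Since the dimension $d=2^b$ is exponential in the number $b$ of qubits, a basic statistical question is whether structural assumptions allow such an experiment to succeed with far fewer than $d$ copies.

Cai, Kim, and Wang (2017) examined this question for density matrices of finite rank whose eigenvectors lie in an $\ell_\delta$-ball of radius $\pi(d)$. They measured every Pauli observable equally often and showed that iterative thresholding attains the optimal squared error for that design. In terms of the total sample size $N$, this error is $\pi(d)(d\log d/N)^{1-\delta/2}$. Thus more than $d$ copies are needed however sparse the eigenvectors are, and it is natural to ask how much of this cost is due to the design. Moreover, the two experimental density matrices in their study have leading eigenvalues 0.78 and 0.75, followed by many small ones. The trailing eigenvectors describe preparation noise, about which one would prefer to assume nothing.

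Other work reduces the dependence on $d$ by using additional resources. Morris and Dakić (2019) estimated all entries of a density matrix with squared error $O(\log d/N)$ from entangled bases. Sen (2026) learned sparse states at nearly optimal cost with two-qubit gates. Lee, Jiang, and Sharma (2026) learned sparse density matrices from single-qubit measurements chosen in light of earlier outcomes, and Goldar *et al.* (2026) showed that such adaptivity gives an exponential advantage for Pauli bases on a specially constructed family. Among fixed local designs, uniformly random Pauli bases (Huang, Kueng, and Preskill (2020)) need order $(3/2)^b=d^{0.58\ldots}$ copies to see an antidiagonal entry. The design of Grewal *et al.* (2026) learns any pure state from about $d$ copies.

The present paper optimizes over all fixed designs that use no entanglement. For the entries of an arbitrary density matrix, we find the minimax risk up to powers of $\log d$ at every sample size. Estimation becomes possible when $\log N$ is of order $\sqrt{\log d}$, and squared error $\epsilon$ requires
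$$\log N=(2\Lambda+o(1))\sqrt{b\log(1/\epsilon)},\qquad \Lambda=\max_{\eta>0}\frac{\eta}{\cosh\eta}=0.6627\ldots,$$
provided that $\epsilon\to0$ and $\log(1/\epsilon)=o(b)$. Consequently, a leading eigenspace with fixed dimension and eigengap and with sparsity $d^{o(1)}$ can be estimated from $d^{o(1)}$ Pauli basis measurements, under arbitrary noise. For exactly sparse eigenvectors whose sparsity grows slowly enough, the exponent of the resulting risk is optimal, including its constant.

The square root has a simple source. To observe the entry indexed by bit strings $x$ and $y$, one must avoid measuring $\boldsymbol\sigma_3$ wherever they differ. To separate it from other entries, one must measure $\boldsymbol\sigma_3$ where they agree. A fixed design can afford only a few such measurements per copy, so the indicator of agreement has to be approximated by a polynomial of low degree. The order of that degree is known from approximate inclusion–exclusion (Linial and Nisan (1990), Kahn, Linial, and Samorodnitsky (1996), Buhrman *et al.* (1999)). Our use of discrete Chebyshev polynomials under subsampling is related to Williamson (2021, 2026). Complex-analytic lower bounds of a similar spirit appear in population recovery (Polyanskiy, Suresh, and Wu (2017), De, O'Donnell, and Servedio (2017)). The main new step is an information bound that holds for every separable measurement and has exactly the exponent achieved by Pauli bases.

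Section 2 describes the measurements and the risks. Section 3 constructs the estimators, and Section 4 gives their convergence rates and the lower bounds. Section 5 treats rank two. Section 6 contains the proofs, and the Appendix proves three technical lemmas.

## 2 Quantum state tomography with local measurements

### 2.1 Fixed separable designs

A density matrix $\boldsymbol\rho=(\rho_{xy})$ is a positive semidefinite matrix of trace one, indexed by $x,y\in\{0,1\}^b$. Write $\mathbf e_x$ for the standard basis vectors and $\boldsymbol\sigma_1,\boldsymbol\sigma_2,\boldsymbol\sigma_3$ for the $2\times2$ Pauli matrices, with $\boldsymbol\sigma_3$ diagonal. For $t\subset\{1,\dots,b\}$, let $x\oplus t$ be $x$ with the bits in $t$ flipped.

A *separable measurement* is a probability measure $\nu$ on product unit vectors $\mathbf v=\mathbf v_1\otimes\cdots\otimes\mathbf v_b$ such that $d\int\mathbf v\mathbf v^\dagger\,d\nu=\mathbf I_d$. Its outcome has density $d\,\mathbf v^\dagger\boldsymbol\rho\mathbf v$ with respect to $\nu$. Any measurement whose effects are nonnegative combinations of product projectors is a coarsening of one of these. This includes Pauli observables, arbitrary product bases, and schemes in which the basis for a qubit depends on outcomes from other qubits of the same copy.

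A *fixed separable design* assigns a separable measurement to each of $N$ independent copies. The assignment may be random and is known to the statistician, but it does not depend on the outcomes.

### 2.2 Parameter spaces and risks

Let $\|\mathbf A\|_{\max}=\max_{x,y}|A_{xy}|$, and define
$$\mathcal R_{\max}(N)=\inf\ \sup_{\boldsymbol\rho}E\|\check{\boldsymbol\rho}-\boldsymbol\rho\|_{\max}^2 .$$
The supremum is over all density matrices. The infimum is over all fixed separable designs and all estimators.

Fix an integer $m\ge1$, a gap $0<g\le1/(3m)$, and $\delta\in[0,2)$. Let $\pi(d)\ge2$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\boldsymbol\rho$. The class $\mathcal G_\delta(\pi(d))$ consists of the density matrices with $\lambda_m-\lambda_{m+1}\ge g$ whose first $m$ eigenvectors $\mathbf Q=(\mathbf q_1,\dots,\mathbf q_m)$ can be chosen so that
$$\sum_x|q_{xj}|^\delta\le\pi(d),\qquad j=1,\dots,m .$$
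For $\delta=0$ the sum counts nonzero coordinates. With $\|\sin(\mathbf Q,\check{\mathbf Q})\|_F^2=\frac12\|\mathbf Q\mathbf Q^\dagger-\check{\mathbf Q}\check{\mathbf Q}^\dagger\|_F^2$ and the same infimum, define
$$\mathcal R_{\rm eig}(N)=\inf\ \sup_{\boldsymbol\rho\in\mathcal G_\delta(\pi(d))}E\|\sin(\mathbf Q,\check{\mathbf Q})\|_F^2 .$$

Throughout, $b\ge2$ and logarithms are natural. Positive constants $c,C$ may change between appearances and depend at most on $m,g,\delta$.

## 3 Estimation of entries and eigenspaces

### 3.1 The rate function

For $\theta\in(0,1]$, put $\gamma=\theta/(1+\theta)$ and
$$\kappa(\theta)=1+\max_{\eta>0}\frac{\cosh^{2/\gamma}(\gamma\eta)-1}{\cosh^2\eta}. \tag{3.1}$$
Let $G(\theta)=\theta\log\kappa(\theta)$ and $G(0)=0$. The rate function is
$$L(T)=\max_{0\le\theta\le1}\{\theta T-bG(\theta)\}. \tag{3.2}$$
It is nondecreasing, convex and 1-Lipschitz, and it vanishes for $T\le0$.

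**Lemma 1.** *For $T>0$,*

1. $c\min(T^2/b,T)\le L(T)\le\min(CT^2/b,T)$;
2. $L(T)=(1+o(1))T^2/(4\Lambda^2b)$ *as* $T/b\to0$;
3. $L(T)=T-b\log(4/3)$ *if* $T\ge0.473\,b$.

For real $0\le n\le a$, we also use
$$\ell(n,a)=\sup_{\eta\ge0}\{2n\eta-2a\log\cosh\eta\}=(a+n)\log\Big(1+\frac na\Big)+(a-n)\log\Big(1-\frac na\Big),$$
with $\ell(0,0)=0$. This function increases in $n$, decreases in $a$, and lies between $n^2/a$ and $2a$.

### 3.2 The Pauli design and the entry estimator

For each copy independently, draw $k$ uniformly from $\{0,\dots,b\}$ and then a uniform set $Z$ of $k$ qubits. Measure $\boldsymbol\sigma_3$ on each $j\in Z$ and record the resulting bit $o_j$. On each $j\notin Z$, measure $\boldsymbol\sigma_1$ or $\boldsymbol\sigma_2$ according to a fair coin. Record the eigenvalue $\pm1$ as $z_j=\pm1$ in the first case and as $z_j=\pm i$ in the second. This design is a mixture of locally biased designs in the sense of Hadfield *et al.* (2020), and it has no tuning parameter.

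For integers $0\le n\le a$, the discrete Chebyshev polynomials are
$$P_{n,a}(h)=\sum_{j=0}^n(-1)^j\binom nj\binom{n+j}{j}\binom hj\Big/\binom aj . \tag{3.3}$$
They are the Hahn polynomials with both parameters zero (Koekoek, Lesky, and Swarttouw (2010), Section 9.5). They satisfy $P_{n,a}(0)=1$ and
$$\sum_{h=0}^aP_{n,a}(h)P_{n',a}(h)=\frac{\mathbf 1(n=n')}{w_{n,a}},\qquad w_{n,a}=\frac{(2n+1)(a!)^2}{(a+n+1)!\,(a-n)!}. \tag{3.4}$$
For a set $A$ of size $a$, the event $\{Z\subset A,\ |Z|=k\}$ has probability
$$p_{k,a}=\frac1{b+1}\binom ak\Big/\binom bk .$$
Let $k(n,a)$ maximize $p_{k,a}w_{n,k}$ over integers $n\le k\le a$. Put
$$L_-=L(\log N-8\log b),\qquad L_+=L(\log N+2\log b).$$

**Algorithm 1** (Estimation of the entry $\rho_{xy}$)

1. Let $W=\{j:x_j\ne y_j\}$, let $A$ be its complement, and let $a=|A|$.
2. For each integer $0\le n\le a$ with $\ell(n,a)<L_-$, set $k=k(n,a)$ and compute from each copy
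$$U_n=\frac{w_{n,a}}{p_{k,a}}\,\mathbf 1(Z\subset A,\ |Z|=k)\;P_{n,k}\big(\#\{j\in Z:o_j\ne x_j\}\big)\prod_{j\in W}z_j^{\,x_j-y_j}.$$
3. Let $\widehat\rho_{xy}$ be the average of $\sum_nU_n$ over the $N$ copies.

The matrix $\widehat{\boldsymbol\rho}$ is Hermitian, and each entry can be computed separately.

### 3.3 The sparse PCA estimator

We apply the convex relaxation of Vu *et al.* (2013) to a submatrix of $\widehat{\boldsymbol\rho}$. Let $\tau_N=C_1(1+L_-)e^{-L_-/2}$, where $C_1\ge1$ is a sufficiently large absolute constant. Write $|\mathbf X|_1=\sum_{x,y}|X_{xy}|$.

**Algorithm 2** (Estimation of the eigenspace)

1. Let $S$ be the set of strings observed on the copies with $|Z|=b$. If $|S|<m$, return any orthonormal $m$-frame.
2. Let $\widehat{\mathbf X}$ maximize $\mathrm{tr}(\widehat{\boldsymbol\rho}\mathbf X)-\tau_N|\mathbf X|_1$ over Hermitian $\mathbf X$ supported on $S\times S$ with $0\preceq\mathbf X\preceq\mathbf I$ and $\mathrm{tr}\,\mathbf X=m$.
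3. Return the first $m$ eigenvectors $\widehat{\mathbf Q}$ of $\widehat{\mathbf X}$.

Since $|S|\le N$, the convex program has size polynomial in $N$.

## 4 Asymptotic theory

### 4.1 Convergence rates

The first theorem requires no assumption on the density matrix.

**Theorem 1.** *Under the design of Section 3.2, for every $\boldsymbol\rho$ and every $N\ge1$,*
$$E\|\widehat{\boldsymbol\rho}-\boldsymbol\rho\|_{\max}^2\le C\,(1+L_-\wedge b)\,e^{-L_-}\qquad\text{and}\qquad P\big(\|\widehat{\boldsymbol\rho}-\boldsymbol\rho\|_{\max}>\tau_N\big)\le e^{-L_-}.$$

**Theorem 2.** *Under the same design,*
$$\sup_{\boldsymbol\rho\in\mathcal G_\delta(\pi(d))}E\|\sin(\mathbf Q,\widehat{\mathbf Q})\|_F^2\le C\,\pi(d)\,\big[\pi(d)\tau_N^2\big]^{(2-\delta)/(2+\delta)} .$$

**Remark 1.** By Lemma 1, if $\epsilon<1$ and $\pi(d)/\epsilon\le d$, then $\exp\{C\sqrt{b\log(\pi(d)/\epsilon)}\}$ copies suffice for eigenspace risk $\epsilon$. This number is $d^{o(1)}$ whenever $\pi(d)/\epsilon=d^{o(1)}$. The procedure does not use $\pi(d)$, $\delta$ or $g$.

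**Remark 2.** A unit vector $\boldsymbol\psi$ with $s$ nonzero coordinates satisfies $|\boldsymbol\psi^\dagger(\widehat{\boldsymbol\rho}-\boldsymbol\rho)\boldsymbol\psi|\le s\|\widehat{\boldsymbol\rho}-\boldsymbol\rho\|_{\max}$. Hence one data set estimates the fidelities with all sparse pure states simultaneously.

### 4.2 Optimality over all fixed separable designs

**Theorem 3.** *There is $b_0$, depending only on $m$, such that for all $b\ge b_0$ and $N\ge1$,*
$$\min\{\mathcal R_{\max}(N),\ \mathcal R_{\rm eig}(N)\}\ \ge\ \frac{c\,e^{-L_+}}{1+L_+\wedge b}.$$

The upper and lower bounds combine as follows. Let $N_\epsilon$ be the least $N$ with $\mathcal R_{\max}(N)\le\epsilon$.

**Corollary 1.** *For $b\ge b_0$ and every $N\ge1$,*
$$c\,b^{-3}e^{-L(\log N)}\le\mathcal R_{\max}(N)\le C\,b^{9}e^{-L(\log N)} . \tag{4.1}$$
*If $N\ge d^{0.69}$, then $e^{-L(\log N)}=(4/3)^b/N$. Moreover, as $b\to\infty$,*
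$$\log\frac1{\mathcal R_{\max}(N)}=(1+o(1))\frac{\log^2N}{4\Lambda^2b}\qquad\text{if }\sqrt b\ll\log N\ll b,$$
$$\log N_\epsilon=(2\Lambda+o(1))\sqrt{b\log(1/\epsilon)}\qquad\text{if }1\ll\log(1/\epsilon)\ll b .$$

**Corollary 2.** *Suppose that $b\to\infty$, $\log N\gg\sqrt b$ and $\log\pi(d)=o(L(\log N))$. Then*
$$\frac{2-\delta}{2+\delta}-o(1)\le\frac{\log(1/\mathcal R_{\rm eig}(N))}{L(\log N)}\le1+o(1).$$
*In particular, Algorithm 2 attains the exact exponent when $\delta=0$. For bounded $\pi(d)$ and any sufficiently small fixed $\epsilon$, the least $N$ with $\mathcal R_{\rm eig}(N)\le\epsilon$ is $\exp\{\Theta(\sqrt{\log d})\}$.*

**Remark 3.** Both restrictions on the design matter. With entangled bases the entrywise risk is $O(b/N)$ (Morris and Dakić (2019)). With two stages, one can follow Lee, Jiang, and Sharma (2026): find the strings with $\rho_{xx}\ge\epsilon$, and then estimate the entries among them. All other entries have $|\rho_{xy}|^2<\epsilon$, so the cost is free of $d$. In contrast, (4.1) shows that non-Pauli bases and adaptivity within a copy improve the entrywise risk by at most a power of $\log d$.

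**Remark 4.** Theorem 3 uses the freedom of the trailing eigenvectors. It is not a lower bound for the smaller class of Cai, Kim, and Wang (2017), in which every eigenvector with a nonzero eigenvalue is sparse. We also do not claim that the dependence on $\pi(d)$ in Theorem 2, or its exponent for $\delta>0$, is optimal.

## 5 Low-rank density matrices

The alternatives in Theorem 3 have large rank. The next result shows that bounded rank alone does not permit a sample size polynomial in $b$.

**Theorem 4.** *Let $\mathcal H$ be the set of density matrices with nonzero eigenvalues $2/3$ and $1/3$ whose leading eigenvector $\mathbf q_1$ has two nonzero coordinates. There is an absolute $c>0$ such that, for all large $b$ and $N\le\exp(cb^{1/3})$, every fixed separable design and every estimator satisfy*
$$\sup_{\boldsymbol\rho\in\mathcal H}E\|\sin(\mathbf q_1,\check{\mathbf q})\|_F^2\ge c .$$

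**Remark 5.** Theorem 2 gives the upper bound $\exp(Cb^{1/2})$ for this class at fixed accuracy. The correct power of $b$ at rank two is left open.

## 6 Proofs

Let $\Gamma(p,q)=(p+q)\log(p+q)-p\log p-q\log q$. For integers $p,q\ge0$,
$$\frac{e^{\Gamma(p,q)}}{p+q+1}\le\binom{p+q}p\le e^{\Gamma(p,q)}. \tag{6.1}$$
For $\eta>0$, write $\alpha=\cosh^{-2}\eta$ and define
$$J(a,\eta)=-\Gamma(a,b-a)-a\log\alpha-(b-a)\log(1-\alpha),\qquad K(n,a)=\sup_{\eta>0}\{2n\eta-J(a,\eta)\}.$$
Thus $J/b$ is the Kullback–Leibler divergence between the Bernoulli laws with means $a/b$ and $\alpha$.

Let $\beta(n,a)=(a!)^2/\{(a+n)!(a-n)!\}$ and $\beta(a+1,a)=0$. Then $w_{n,a}=\beta(n,a)-\beta(n+1,a)$. By Stirling's formula, $\beta(n,a)$ is within constant factors of $\{(a+1)/(a-n+1)\}^{1/2}e^{-\ell(n,a)}$. Since $a\le4\ell(n,a)$ when $n\ge a/2$,
$$c\,e^{-\ell(n,a)}\le\beta(n,a)\le C\{1+\ell(n,a)\}^{1/2}e^{-\ell(n,a)} . \tag{6.2}$$

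**Lemma 2.** *Let $T>0$. For all $\eta>0$ and real $0\le n\le a\le b$ with $\ell(n,a)\le L(T)$,*
$$2n\eta-J(a,\eta)-2\ell(n,a)\le T-L(T). \tag{6.3}$$
*Equality holds for some such triple with $c\le\eta\le C$, $c\le a/b\le1-c$ and $0<n/a\le1-c$.*

**Lemma 3.** *For integers $0\le n\le a\le b$, we have $\max_{n\le k\le a}p_{k,a}w_{n,k}\ge c\,b^{-4}e^{-K(n,a)}$.*

### 6.1 Proofs of Theorems 1–2

**Proof of Theorem 1.** Write $T=\log N-8\log b$ and $L=L_-$. If $T\le0$, then $L=0$ and $\widehat{\boldsymbol\rho}=0$, so both claims are immediate. Assume $T>0$.

First, consider the bias. On a qubit outside $Z$, the outcome $z\in\{\pm1,\pm i\}$ has effect
$$\mathbf E_z=\frac14\begin{pmatrix}1&\bar z\\ z&1\end{pmatrix},\qquad\text{and}\qquad\sum_z\mathbf E_z=\mathbf I_2,\quad\sum_zz\mathbf E_z=\mathbf e_0\mathbf e_1^\dagger,\quad\sum_z\bar z\mathbf E_z=\mathbf e_1\mathbf e_0^\dagger .$$
Given $Z\subset A$ with $|Z|=k$, it follows that
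$$E(U_n\mid Z)=\frac{w_{n,a}}{p_{k,a}}\sum_{t\subset A}\rho_{x\oplus t,\,y\oplus t}\,P_{n,k}(|t\cap Z|).$$
For a uniform $k$-subset $Z$ of $A$ and $j\le k$, counting $j$-subsets gives $E\binom{|t\cap Z|}j/\binom kj=\binom{|t|}j/\binom aj$. By (3.3),
$$EU_n=\sum_{t\subset A}\rho_{x\oplus t,\,y\oplus t}\,w_{n,a}P_{n,a}(|t|).$$
By (3.4), $\sum_{n=0}^aw_{n,a}P_{n,a}(h)=\mathbf 1(h=0)$. The estimator is therefore unbiased if no degree is omitted.

Otherwise let $n_0$ be the first omitted degree, so that $L\le\ell(n_0,a)\le2b$. The remainder $r(h)=\sum_{n\ge n_0}w_{n,a}P_{n,a}(h)$ satisfies
$$\max_hr(h)^2\le\sum_hr(h)^2=\sum_{n\ge n_0}w_{n,a}=\beta(n_0,a).$$
Positivity of $\boldsymbol\rho$ gives $\sum_t|\rho_{x\oplus t,y\oplus t}|\le1$. Since $(1+u)e^{-u}$ is decreasing, (6.2) yields
$$|E\widehat\rho_{xy}-\rho_{xy}|^2\le\beta(n_0,a)\le C(1+L\wedge b)e^{-L}. \tag{6.4}$$

Next, consider a retained degree $n$, and write $\ell=\ell(n,a)<L$ and $K=K(n,a)$. Lemma 2 gives $K-2\ell\le T-L$, and hence $K-\ell\le T$. Since $k\le a$, both $w_{n,a}$ and $w_{n,k}$ are at most $C\sqrt b\,e^{-\ell}$. Also $P_{n,k}^2\le1/w_{n,k}$ on $\{0,\dots,k\}$. By Lemma 3,
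$$E|U_n|^2\le V:=\frac{w_{n,a}^2}{p_{k,a}w_{n,k}}\le Cb^5e^{T-L},\qquad\frac1{p_{k,a}}\le Cb^5e^T,\qquad|U_n|^2\le\frac V{p_{k,a}} .$$
Recall that $e^T=Nb^{-8}$. Apply Bernstein's inequality to the real and imaginary parts. With probability at least $1-4e^{-u}$, the average of $U_n$ is within $C(b^{-3/2}\sqrt u+b^{-3}u)e^{-L/2}$ of its mean.

Take $u=3b+s$ and use a union bound over the at most $(b+1)4^b$ triples $(x,y,n)$. Summing over $n$ gives, for all $s\ge0$,
$$P\big\{\|\widehat{\boldsymbol\rho}-E\widehat{\boldsymbol\rho}\|_{\max}>C(1+s/b)e^{-L/2}\big\}\le e^{-s}.$$
Together with (6.4), integration in $s$ proves the first claim, and $s=L$ proves the second. ■

**Proof of Theorem 2.** The argument adapts that of Vu *et al.* (2013). Write $\tau=\tau_N$, and define $u$ by $u^{2+\delta}=\pi(d)\tau^2$. The claimed bound is $C\pi(d)u^{2-\delta}$. As the loss is at most $m$, we may assume that $\omega^2:=m\pi(d)u^{2-\delta}<1$. Then $\tau\le u<1$ and $L_->0$.

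Let $H$ index the rows of $\mathbf Q$ with Euclidean norm greater than $u$. By sparsity, $|H|\le C\pi(d)u^{-\delta}$, and the other rows have total squared norm at most $\omega^2$. For $x\in H$ we have $\rho_{xx}\ge gu^2\ge g\tau^2$. Since $L(T)\le T$, we also have $N\tau^2\ge(1+L_-)^2b^8$. Thus
$$P(H\not\subset S)\le d\exp\{-Ng\tau^2/(b+1)\}\le Ce^{-L_-}.$$
Because $e^{-L_-}\le\tau^2\le\omega^2$, it suffices to work on the event that $H\subset S$ and $\|\widehat{\boldsymbol\rho}-\boldsymbol\rho\|_{\max}\le\tau$.

Let $\boldsymbol\Pi=\mathbf Q\mathbf Q^\dagger$. Set the rows of $\mathbf Q$ outside $H$ to zero, and let $\boldsymbol\Pi'$ project onto the resulting column space. It has rank $m$ because $\omega<1$, so it is feasible. From $\|(\mathbf I-\boldsymbol\Pi')\mathbf Q\|_F\le\omega$ and $\boldsymbol\rho\succeq0$,
$$\|\boldsymbol\Pi-\boldsymbol\Pi'\|_F^2\le2\omega^2,\qquad\mathrm{tr}\,\boldsymbol\rho(\boldsymbol\Pi-\boldsymbol\Pi')\le\omega^2 .$$
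As $\boldsymbol\Pi'$ is supported on $H\times H$, optimality of $\widehat{\mathbf X}$ gives
$$\mathrm{tr}\,\boldsymbol\rho(\boldsymbol\Pi'-\widehat{\mathbf X})\le\tau\big(|\widehat{\mathbf X}-\boldsymbol\Pi'|_1+|\boldsymbol\Pi'|_1-|\widehat{\mathbf X}|_1\big)\le2\tau|H|\,\|\widehat{\mathbf X}-\boldsymbol\Pi'\|_F .$$
On the other hand, the constraints on $\widehat{\mathbf X}$ imply
$$\mathrm{tr}\,\boldsymbol\rho(\boldsymbol\Pi-\widehat{\mathbf X})\ge g\{m-\mathrm{tr}(\boldsymbol\Pi\widehat{\mathbf X})\}\ge\tfrac g2\|\widehat{\mathbf X}-\boldsymbol\Pi\|_F^2 .$$
Combining these inequalities,
$$\|\widehat{\mathbf X}-\boldsymbol\Pi\|_F^2\le C(\omega^2+\tau^2|H|^2)\le C\pi(d)u^{2-\delta}.$$
Finally, $\widehat{\mathbf Q}\widehat{\mathbf Q}^\dagger$ is a nearest rank-$m$ projector to $\widehat{\mathbf X}$. Its distance from $\boldsymbol\Pi$ is therefore at most $2\|\widehat{\mathbf X}-\boldsymbol\Pi\|_F$. ■

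### 6.2 An information bound for separable measurements

Fix an integer $1\le a<b$ and $\eta>0$. For a set $A$ of size $a$, $t\subset A$ and $\zeta\in\mathbb C$, let
$$B_\zeta(t)=\Big(\frac{1+\zeta}2\Big)^{a-|t|}\Big(\frac{1-\zeta}2\Big)^{|t|}.$$
Write $\langle\cdot\rangle$ for the average over $\varphi\in[0,2\pi]$. Let $f(\varphi)=\sum_{j\ge1}f_je^{ij\varphi}$ be a finite sum with real coefficients, and put $\|f\|_\eta=\langle|f(\varphi+i\eta)|\rangle$. Define
$$\Delta(t)=\langle f(\varphi)B_{\cos\varphi}(t)\rangle=\langle f(\varphi+i\eta)B_{\cos(\varphi+i\eta)}(t)\rangle. \tag{6.5}$$
The two averages agree because both equal the constant term of the same trigonometric polynomial. The function $\Delta$ is real and sums to zero. Assume that
$$\Delta(\emptyset)>0,\qquad\sum_t|\Delta(t)|\le1/12 . \tag{6.6}$$

Let $\varpi$ be the probability law on $[0,2\pi]$ with density proportional to $|f(\varphi+i\eta)|$. Set
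$$\zeta=\cos(\varphi+i\eta),\qquad\xi=\frac{\cos\varphi}{\cosh\eta},\qquad\mu(t)=\int B_\xi(t)\,d\varpi .$$
Then $\mu$ is a probability distribution. Since $\zeta=\cos\varphi\cosh\eta-i\sin\varphi\sinh\eta$, this choice of $\xi$ gives the identity
$$|\zeta-\xi|^2=(1-\xi^2)\sinh^2\eta . \tag{6.7}$$

Given a string $x$ and the set $A$, let $W=A^c$ and $y=x\oplus W$. We use three ingredients.

- Let $\boldsymbol\psi_\pm=\cos\vartheta\,\mathbf e_x\pm\sin\vartheta\,\mathbf e_y$, where $\vartheta\in(0,\pi/4)$ and $\sin2\vartheta=3\Delta(\emptyset)$.
- Let $s_0=\sum_{t\ne\emptyset}|\Delta(t)|$, which lies in $[\Delta(\emptyset),1/12]$. Let $\boldsymbol\Omega_\pm$ have a $2\times2$ block on $\{x\oplus t,y\oplus t\}$ for each nonempty $t\subset A$, and vanish elsewhere. The block has diagonal entries $|\Delta(t)|/(2s_0)$ and off-diagonal entries $\pm6\Delta(t)$.
- Let $\mathbf D$ be diagonal, with $D_{uu}=2^{-|W|}\mu(\{j\in A:u_j\ne x_j\})$.

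Both $\boldsymbol\Omega_\pm$ and $\mathbf D$ are density matrices. Define
$$\boldsymbol\rho_\pm=\tfrac23\boldsymbol\psi_\pm\boldsymbol\psi_\pm^\dagger+\tfrac16\boldsymbol\Omega_\pm+\tfrac16\mathbf D . \tag{6.8}$$
Since $\boldsymbol\Omega_\pm\boldsymbol\psi_\pm=0$ and $D_{xx}=D_{yy}$, the leading eigenvector of $\boldsymbol\rho_\pm$ is $\boldsymbol\psi_\pm$, with eigengap at least $1/3$. Moreover,
$$(\boldsymbol\rho_\pm)_{xy}=\pm\Delta(\emptyset),\qquad\|\sin(\boldsymbol\psi_+,\boldsymbol\psi_-)\|_F=3\Delta(\emptyset). \tag{6.9}$$

**Proposition 1.** *For every fixed separable design, there are $x$ and $A$ such that the laws $\mathbb P_\pm$ of the data under $\boldsymbol\rho_\pm$ satisfy*
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)^2\le48\,N(b+1)\,e^{J(a,\eta)}\|f\|_\eta^2 .$$

**Proof.** Fix a product unit vector $\mathbf v$, and let $p_\pm=d\,\mathbf v^\dagger\boldsymbol\rho_\pm\mathbf v$. Put $c_j=\mathbf v_j^\dagger\boldsymbol\sigma_3\mathbf v_j$, $s_j=(-1)^{x_j}c_j$ and
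$$\chi(t)=\prod_{j\in A\setminus t}(1+s_j)\prod_{j\in t}(1-s_j).$$
The number $d\,\mathbf v^\dagger\mathbf e_{x\oplus t}\mathbf e_{y\oplus t}^\dagger\mathbf v$ equals $\chi(t)$ times a factor free of $t$. That factor has squared modulus $\prod_{j\in W}(1-c_j^2)$. Also $d\,\mathbf v^\dagger\mathbf D\mathbf v=\sum_t\mu(t)\chi(t)$. Therefore
$$(p_+-p_-)^2\le16\prod_{j\in W}(1-c_j^2)\Big|\sum_t\Delta(t)\chi(t)\Big|^2,\qquad p_++p_-\ge\frac13\sum_t\mu(t)\chi(t).$$
Now $\sum_tB_\zeta(t)\chi(t)=\prod_{j\in A}(1+\zeta s_j)$, and likewise for $\xi$. By (6.5) and the Cauchy–Schwarz inequality,
$$\frac{(p_+-p_-)^2}{p_++p_-}\le48\|f\|_\eta^2\prod_{j\in W}(1-c_j^2)\int\prod_{j\in A}\frac{|1+\zeta s_j|^2}{1+\xi s_j}\,d\varpi . \tag{6.10}$$

Average first over uniform $x$. The $s_j=\pm c_j$ are then independent and symmetric. Writing $1+\zeta s_j=(1+\xi s_j)+(\zeta-\xi)s_j$ and using (6.7),
$$E\,\frac{|1+\zeta s_j|^2}{1+\xi s_j}=1+\frac{c_j^2|\zeta-\xi|^2}{1-c_j^2\xi^2}\le1+c_j^2\sinh^2\eta .$$

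It remains to average $\prod_{j\in W}(1-c_j^2)\prod_{j\in A}(1+c_j^2\sinh^2\eta)$ over $A$. Suppose each $j$ were placed in $A$ independently with probability $\alpha=\cosh^{-2}\eta$. The mean would then be exactly one, since
$$(1-\alpha)(1-c_j^2)+\alpha(1+c_j^2\sinh^2\eta)=1\qquad\text{for every }c_j .$$
A uniform set of size $a$ is obtained by conditioning on $|A|=a$. By (6.1), this event has probability at least $e^{-J(a,\eta)}/(b+1)$. Hence, for every $\mathbf v$, the average of (6.10) over $(x,A)$ is at most $48(b+1)e^{J(a,\eta)}\|f\|_\eta^2$.

The left side of (6.10) dominates $(\sqrt{p_+}-\sqrt{p_-})^2$. Given the design, the squared total variation distance is at most the sum over copies of $\int(\sqrt{p_+}-\sqrt{p_-})^2d\nu$. The design does not depend on $(x,A)$, so the averages may be interchanged. Jensen's inequality handles a random design, and some pair $(x,A)$ does no worse than the average. ■

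### 6.3 Proof of Theorem 3

Let $T=\log N+2\log b$ and $L=L_+$. Take the triple attaining equality in Lemma 2, and round $n$ and $a$ up to integers. On regions where $a/b$ is bounded away from 0 and 1 and $n/a$ is bounded away from 1, the first derivatives of $\ell$ and $J(\cdot,\eta)$ are bounded. Thus, for large $b$, the number $\ell=\ell(n,a)$ satisfies
$$\ell\le(L+C)\wedge2b,\qquad2n\eta-J(a,\eta)-2\ell\ge T-L-C. \tag{6.11}$$

Let $F_M(\varphi)=\sum_{|j|<M}(1-|j|/M)e^{ij\varphi}$ be the Fejér kernel, which is nonnegative and has mean one. Take
$$M=\big\lceil\sqrt{a/(1+\ell)}\,\big\rceil,\qquad f_0(\varphi)=e^{i(n+M)\varphi}F_M(\varphi),$$
and let $\Delta_0$ be given by (6.5) with $f=f_0$.

The function $f_0$ is $e^{in\varphi}$ times a polynomial in $e^{i\varphi}$. The mean modulus of a polynomial on a centered circle increases with the radius, so $\|f_0\|_u\le e^{-nu}$ for all $u\ge0$. Also $\sum_t|B_{\cos(\varphi+iu)}(t)|=\cosh^au$. Using (6.5) with $u$ in place of $\eta$,
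$$\sum_t|\Delta_0(t)|\le\inf_{u\ge0}e^{-nu}\cosh^au=e^{-\ell/2}.$$

Next, $B_{\cos\varphi}(\emptyset)=\cos^{2a}(\varphi/2)$ has Fourier coefficients $4^{-a}\binom{2a}{a+j}$. The coefficients of $f_0$ are nonnegative, sum to $M$, and have positive frequencies below $n+2M$. For large $b$ we have $n+2M\le(1-c)a$, so (6.2) gives
$$\Delta_0(\emptyset)\ge M4^{-a}\binom{2a}{a+n+2M}\ge cMa^{-1/2}e^{-\ell(n+2M,a)}\ge\frac{c\,e^{-\ell}}{\sqrt{1+\ell}} .$$
The last step uses $\partial\ell/\partial n=2\,\mathrm{artanh}(n/a)$ and $n\le\sqrt{a\ell}$. Together they give $\ell(n+2M,a)-\ell\le CM(n+2M)/a\le C$.

Now take $f=c_0e^{\ell-L/2}f_0$. By (6.11), condition (6.6) holds for a small absolute $c_0$, and
$$\Delta(\emptyset)^2\ge\frac{c\,e^{-L}}{1+L\wedge b}.$$
Proposition 1 and (6.11) provide a pair with
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)^2\le CNb\,e^{J(a,\eta)+2\ell-L-2n\eta}\le CNb\,e^{-T}=C/b .$$
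Le Cam's two-point inequality and (6.9) prove the bound for $\mathcal R_{\max}$, and for $\mathcal R_{\rm eig}$ when $m=1$.

For general $m$, carry out the construction on $b-\lceil\log_2m\rceil$ qubits. Tensor it with the uniform mixture of $m$ basis states on the remaining qubits. The first $m$ eigenvectors then have two nonzero coordinates, and the gap is at least $1/(3m)$. A separable measurement of this product induces a separable measurement of the first factor, with the same likelihood ratios. By (3.2), the change in $b$ alters $L_+$ by at most a constant. ■

### 6.4 Proof of Theorem 4

We first choose $f$ so that the noise in (6.8) has small spectral norm. Let $a=\lfloor b/2\rfloor$ and $\cosh^2\eta=2$, so that $J(a,\eta)\le C$. Let $M=2\lceil b^{1/3}\rceil$. For $0\le l<4M$, set $\varphi_l=\pi l/(2M)$ and $r_l=F_M(\varphi_l)/(4M)$. These weights are nonnegative and sum to one, with $r_0=1/4$ and $r_{2M}=0$. Define
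$$\Delta(t)=\frac1{12}\sum_l(-1)^lr_lB_{\cos\varphi_l}(t).$$

The numbers $\widehat r_j=\sum_l(-1)^lr_le^{-ij\varphi_l}$ are real, even in $j$, bounded by one, and zero for $|j|\le M$. Since $B_{\cos\varphi}(t)$ is an even trigonometric polynomial of degree at most $a$, (6.5) holds with
$$f(\varphi)=\frac16\sum_{M<j\le a}\widehat r_je^{ij\varphi},\qquad\|f\|_\eta\le Ce^{-M\eta}.$$

For $l\ne0,2M$, we have $0\le B_{\cos\varphi_l}(t)\le\{1-1/(4M^2)\}^a\le e^{-cb^{1/3}}$. The term $l=0$ is supported on $t=\emptyset$. For large $b$, it follows that (6.6) holds, that $\Delta(\emptyset)\ge1/60$, and that $|\Delta(t)|\le e^{-cb^{1/3}}$ for $t\ne\emptyset$. Hence $\|\boldsymbol\Omega_\pm\|_2\le Ce^{-cb^{1/3}}$ and $\|\mathbf D\|_2\le2^{-b/2}$.

Let $N\le\exp(c'b^{1/3})$ with $c'$ sufficiently small. Proposition 1 gives $(x,A)$ with $\mathrm{TV}(\mathbb P_+,\mathbb P_-)=o(1)$.

Obtain $\boldsymbol\Sigma_\pm$ from $(\boldsymbol\Omega_\pm+\mathbf D)/2$ by setting the diagonal entries at $x$ and $y$ to zero and renormalizing. Replacing $\boldsymbol\rho_\pm$ by $\boldsymbol\rho'_\pm=\frac23\boldsymbol\psi_\pm\boldsymbol\psi_\pm^\dagger+\frac13\boldsymbol\Sigma_\pm$ changes the law of the data by at most $CN2^{-b/2}$ in total variation. Moreover, $\varepsilon=\max_\pm\|\boldsymbol\Sigma_\pm\|_2$ satisfies $N^2\varepsilon\to0$.

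We now replace the noise by a random pure state, using a one-sided likelihood comparison as in Chen *et al.* (2021). Fix a sign and the design. Let $\mathbf u$ be a circular complex Gaussian vector with covariance $\boldsymbol\Sigma$. It is orthogonal to $\boldsymbol\psi$, so
$$\boldsymbol\rho_{\mathbf u}=\tfrac23\boldsymbol\psi\boldsymbol\psi^\dagger+\tfrac13\mathbf u\mathbf u^\dagger/\|\mathbf u\|_2^2\in\mathcal H .$$
Let $\mathbf v^{(1)},\dots,\mathbf v^{(N)}$ be outcomes and $I\subset\{1,\dots,N\}$. By Wick's formula, $E\prod_{l\in I}|\mathbf v^{(l)\dagger}\mathbf u|^2$ is the permanent of $(\mathbf v^{(l)\dagger}\boldsymbol\Sigma\mathbf v^{(l')})_{l,l'\in I}$. The permanent of a positive semidefinite Hermitian matrix is at least the product of its diagonal entries (Marcus (1963)).

Let $p'$ and $p_{\mathbf u}$ be the joint densities under $\boldsymbol\rho'$ and $\boldsymbol\rho_{\mathbf u}$. Expanding the product over copies gives
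$$p'\le E\prod_{l=1}^Nd\,\mathbf v^{(l)\dagger}\big(\tfrac23\boldsymbol\psi\boldsymbol\psi^\dagger+\tfrac13\mathbf u\mathbf u^\dagger\big)\mathbf v^{(l)}\le E\big[(1\vee\|\mathbf u\|_2^2)^Np_{\mathbf u}\big].$$
Put $Y=\|\mathbf u\|_2^2-1$. This is a weighted sum of independent centered exponential variables, so $EY^2\le\varepsilon$ and $Ee^{sY}\le e^{s^2\varepsilon}$ for $|s|\varepsilon\le1/2$. Integrating $(p'-Ep_{\mathbf u})_+$,
$$\mathrm{TV}(p',Ep_{\mathbf u})\le Ee^{N|Y|}-1\le N\,E\big(|Y|e^{N|Y|}\big)\le N\sqrt{2\varepsilon}\,e^{2N^2\varepsilon}=o(1).$$

We have obtained two priors on $\mathcal H$ whose data distributions are $o(1)$ apart. Their leading eigenvectors are $\boldsymbol\psi_+$ and $\boldsymbol\psi_-$, at distance at least $1/20$ by (6.9). Le Cam's inequality for mixtures completes the proof. ■

### 6.5 Proofs of Corollaries 1–2

Since $L$ is 1-Lipschitz, Theorems 1 and 3 give (4.1). The formula for $N\ge d^{0.69}$ follows from Lemma 1(3).

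By Lemma 1(1), $L(2T)\le CL(T)$. Convexity then gives $|L(T+s)-L(T)|\le C|s|L(T)/T$ for $|s|\le T$. When $\log N\gg\sqrt b$, it follows that $L_\pm=(1+o(1))L(\log N)\to\infty$. Taking logarithms in Theorems 1–3 and using Lemma 1(2) gives the stated risk asymptotics. Applying them at $\log N=(2\Lambda\pm s)\sqrt{b\log(1/\epsilon)}$, for arbitrarily small fixed $s>0$, gives the formula for $N_\epsilon$.

Finally, if $\log N\le c\sqrt b$, then $L_+\le1$ for large $b$, and Theorem 3 bounds $\mathcal R_{\rm eig}(N)$ away from zero. The matching upper bound is in Remark 1. ■

## A Appendix

### A.1 Proofs of Lemmas 1–2

*Step 1: the maximizer in (3.1).* Differentiation shows that the derivative of the ratio in (3.1) has the sign of $-\Psi(\eta)$, where
$$\Psi(\eta)=(2/\gamma-1)\log\cosh(\gamma\eta)+\log\sinh((1-\gamma)\eta)-\log\sinh\eta .$$
We have $\Psi(0+)=\log(1-\gamma)<0$. The function $h(u)=u\coth u$ satisfies $h'(u)\le\tanh u$, which is equivalent to $\tanh u\le u$. Also $\tanh(\gamma\eta)\ge\gamma\tanh\eta$. Hence
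$$\Psi'(\eta)=(2-\gamma)\tanh(\gamma\eta)-\frac{h(\eta)-h((1-\gamma)\eta)}\eta\ge\gamma(1-\gamma)\tanh\eta>0 .$$
So $\Psi$ has a unique zero $\eta_\theta$. This zero is the maximizer, and it is smooth in $\theta$ by the implicit function theorem.

As $\theta\to0$, $\Psi(\eta)/\gamma\to\eta^2-\eta\coth\eta$. Thus $\eta_\theta$ tends to the root of $\eta\tanh\eta=1$, which maximizes $\eta/\cosh\eta$. It follows that $c\le\eta_\theta\le C$ on $(0,1]$, that $G$ is smooth there, and that
$$G(\theta)=(\Lambda^2+o(1))\theta^2\ \text{ as }\theta\to0,\qquad c\theta^2\le G(\theta)\le C\theta^2\ \text{ on }[0,1].$$
Substitution in (3.2) proves parts (1) and (2) of Lemma 1.

*Step 2: a variational formula.* By the definition of $\ell$,
$$2n\eta-\ell(n,a)/\gamma\le a\log F,\qquad F=\cosh^{2/\gamma}(\gamma\eta),$$
with equality at $n=a\tanh(\gamma\eta)$. Further,
$$a\log F-J(a,\eta)\le b\log(1-\alpha+\alpha F),$$
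with equality at $a=b\alpha F/(1-\alpha+\alpha F)$. Consequently,
$$2n\eta-J(a,\eta)\le b\log\kappa(\theta)+(1+1/\theta)\,\ell(n,a). \tag{A.1}$$
Equality holds at $\eta_\theta$ and the corresponding $n_\theta,a_\theta$. Since $c\le\eta_\theta\le C$, this triple lies in the range stated in Lemma 2.

By (A.1), $bG(\theta)$ is the maximum of the affine functions $\theta(2n\eta-J)-(1+\theta)\ell$. So $G$ is convex, and $bG'(\theta)$ is the slope of the maximizing function, at $\theta=1$ by continuity. With $\ell_\theta=\ell(n_\theta,a_\theta)$, this reads
$$bG'(\theta)=b\log\kappa(\theta)+\ell_\theta/\theta. \tag{A.2}$$

*Step 3: proof of Lemma 2.* Let $\theta$ attain the maximum in (3.2). Then $\theta>0$ and $L(T)/\theta=T-b\log\kappa(\theta)$. If $\ell(n,a)\le L(T)$, then (A.1) gives
$$2n\eta-J-2\ell\le b\log\kappa(\theta)+(1/\theta-1)\ell\le b\log\kappa(\theta)+(1/\theta-1)L(T)=T-L(T).$$
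The first-order condition is $T\ge bG'(\theta)$, with equality if $\theta<1$. By (A.2), this means $\ell_\theta\le L(T)$, with equality if $\theta<1$. Both inequalities in the last display are therefore equalities at $(n_\theta,a_\theta,\eta_\theta)$.

*Step 4: the endpoint.* At $\theta=1$, put $u=1/\cosh\eta$. Then
$$\kappa(1)=\max_{0<u<1}\Big(\frac54+\frac u2-\frac{3u^2}4\Big)=\frac43,$$
attained at $\cosh\eta=3$. Here $a_1=b/3$ and $n_1=a_1/\sqrt2$. By (A.2),
$$G'(1)=\log\frac43+\frac13\Big(\frac{\mathrm{arcosh}\,3}{\sqrt2}-\log2\Big)=0.4721\ldots .$$
For $T\ge bG'(1)$, convexity places the maximum in (3.2) at $\theta=1$. This proves Lemma 1(3). ■

### A.2 Proof of Lemma 3

For real $k\in[n,a]$, let
$$\Phi(k)=\ell(n,k)-\Gamma(a-k,b-a)+\Gamma(a,b-a).$$
Note that $\binom ak/\binom bk=\binom{b-k}{b-a}/\binom b{b-a}$ and $w_{n,k}\ge\beta(n,k)/(2b+1)$. By (6.1) and (6.2), every integer $k\in[n,a]$ satisfies
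$$p_{k,a}w_{n,k}\ge c\,b^{-3}e^{-\Phi(k)}. \tag{A.3}$$

We claim that $\Phi(k_0)\le K(n,a)$ for some real $k_0\in[n,a]$. Suppose first that $0<n<a<b$. By continuity, there is $k_0\in(n,a)$ with $n^2/k_0^2=(b-a)/(b-k_0)$. Choose $\eta$ with $\tanh\eta=n/k_0$, so that $\alpha=(a-k_0)/(b-k_0)$. Then
$$\ell(n,k_0)=2n\eta+k_0\log\alpha,\qquad-\Gamma(a-k_0,b-a)=(a-k_0)\log\alpha+(b-a)\log(1-\alpha).$$
Hence $\Phi(k_0)=2n\eta-J(a,\eta)\le K(n,a)$. The boundary cases are as follows.

- If $n=0$, then $\Phi(0)=0=K(0,a)$.
- If $a=b$, then $\Phi(b)=\ell(n,b)=K(n,b)$.
- If $n=a$, then $\Phi(a)$ is the limit of $2n\eta-J(a,\eta)$ as $\eta\to\infty$.

Finally, take $k=\lceil k_0\rceil$, so that $\ell(n,k)\le\ell(n,k_0)$. The function $\Gamma(\cdot,b-a)$ is nondecreasing, concave and zero at the origin. Therefore
$$\Phi(k)\le\Phi(k_0)+\Gamma(1,b-a)\le K(n,a)+1+\log(b+1).$$
Substituting in (A.3) proves the lemma. ■
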